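\documentclass[a4paper,11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{theorem}

\title{Infinite computable simple games:\\
The fifty-six minimal ones and a test for universal axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\seat}{\mathrm{seat}}
\newcommand{\qed}{\enspace\enspace \vrule height 6pt width5pt depth2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
{\theorembodyfont{\normalfont}
\newtheorem{definition}{Definition}
}
\newenvironment{proof}[1][Proof]{\emph{#1}.}{\qed\bigskip}

\begin{document}

\maketitle

\begin{abstract}
Consider simple games on the recursive coalitions of countably many players.
Call an axiom ``universal'' if it restricts the outcomes of a fixed number of coalitions
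that are related player by player, as monotonicity, properness, and strongness do.
We exhibit fifty-six games such that a set of universal axioms is satisfied by some infinite computable game
(one without a finite carrier) if and only if it is satisfied by one of them.
None can be omitted, and exactly three are monotonic.
For finitely many axioms given as tables, the test runs in polynomial time.
A finite list with the same property exists for aggregation rules with any finite sets of ballots and outcomes.
We also give an algorithm that, for any finite list of universal axioms together with nonweakness,
decides which types contain finite games, infinite computable games, and noncomputable games.

\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

After \citet{fishburn70} found that Arrow's axioms are consistent in an infinite society,
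\citet{mihara97} showed that they force dictatorship again if the rule has to be computable.
\citet{mihara04} then asked whether a computable simple game can be \emph{infinite} at all,
that is, whether it can fail to have a finite carrier.
\citet{km08jme} constructed such a game.
\citet{km11} went on to classify games into ``types'' by monotonicity, properness, strongness, and nonweakness,
and they built an infinite computable game of each nonempty type except the dictatorial one.
Their constructions are made type by type, and they leave open what happens with other axioms.
Some axioms, such as closure of the winning coalitions under intersection and enlargement,
do force a computable game to be finite.

In this paper, we determine \emph{which sets of universal axioms an infinite computable game can satisfy}.
A universal axiom says that whenever a fixed number of coalitions (more generally, profiles)
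are related in a certain way player by player, their outcomes are related in a certain way.
Monotonicity, properness, strongness, and lower bounds on the Nakamura number are of this form.
With finitely many alternatives, so are the Pareto principle, Arrow's independence,
and coalitional strategy-proofness.

Our main finding (Theorem~\ref{main} and Corollary~\ref{test}) is that
\emph{a set of universal axioms, finite or not, is satisfied by an infinite computable game
if and only if it is satisfied by one of the fifty-six games in Table~\ref{thegames}}.
The list is the shortest possible.
If monotonicity is among the axioms, only three games need to be tried.
Thus the existence question, which on its face ranges over all Turing programs,
is settled by a fixed list of examples.
For finitely many axioms given as tables, it is settled in polynomial time.

The existence of such a list is not peculiar to yes/no voting.
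For any finite sets of ballots and outcomes, there is a finite list of rules with the same property
(Theorem~\ref{general}).
Each of them consults a sequence of committees until one is unanimous.
We obtain the shortest list only when there are two ballots.

We give three further results.
First, an investigation like that of \citet{km11} can be carried out mechanically for
any finite list of universal axioms together with nonweakness (Theorem~\ref{table}).
Second, for two ballots, we characterize the sets of universal axioms under which
a finite carrier can be computed from a program for the rule (Theorem~\ref{carriers}).
Third, for independent and unanimous judgment aggregation on finitely many issues,
the existence of an infinite computable rule reduces to a question about three players (Corollary~\ref{judgment}).

\bigskip

We close the Introduction with some background.

The continuity of computable rules (Lemma~\ref{continuity}) goes back to \citet{kls59} and \citet{ceitin59};
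\citet{km08jme} prove it for simple games.
The device of reading pairs of players, chosen by diagonalization so that some pair must agree,
is taken from \citet[Section~6.2]{km11}.
It produces examples.
What is new here is the converse: \emph{every} infinite computable rule contains one of finitely many such examples,
in the sense of merging players.

Universal axioms are the ``constraints'' of \citet{pippenger02}, who relates them to merging of variables;
see also \citet{efhh00}.
Boolean functions ordered by merging contain infinite antichains \citep{pippenger02,cp08},
so there is no general reason for a list of minimal objects to be finite.
The three monotonic games are built from $x\wedge(y\vee z)$, $x\vee(y\wedge z)$, and majority,
a trio familiar from Post's (\citeyear{post41}) classification of the classes closed under composition.
Our classes need not be closed under composition.
The proof of Theorem~\ref{general} uses the theorem of \citet{gr71}.
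It leads to functions determined by the order of first occurrence, which \citet{lehtonen16} studies for another purpose.

For finite societies, \citet{kalai-m77} reduce the existence of a nondictatorial Arrovian rule on a restricted domain
to the case of two individuals, and \citet{filmus26} gives a reduction of this kind for general constraints.
On the other hand, \citet{larrauri25} shows that it is undecidable whether a finite list of constraints
is satisfied by a cyclically symmetric rule with some number of players.
Decidability therefore cannot be taken for granted in this setting.

\section{Framework}

\subsection{Rules and simple games}

Let $N=\N=\{0,1,2,\ldots\}$ be the set of players.
Let $A$ be a finite set of \textbf{ballots} and $B$ a finite set of \textbf{outcomes}, each with at least two elements.
A \textbf{profile} is a recursive function $p\colon N\to A$.
A \textbf{rule} is a function $f$ from the profiles to~$B$.
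It is \textbf{binary} if $A=\{0,1\}$; profiles are then identified with recursive sets, called \textbf{coalitions}.
It is a \textbf{(simple) game} if $A=B=\{0,1\}$.
We identify a game with its set~$\omega$ of \textbf{winning} coalitions (those with outcome~1).

A game is \textbf{monotonic} if every coalition including a winning one wins.
It is \textbf{proper} if $S$ and $N\setminus S$ never both win, and \textbf{strong} if they never both lose.
It is \textbf{weak} if no coalition wins or some player, a \textbf{veto player}, belongs to all winning coalitions.

A set $K\subseteq N$ is a \textbf{carrier} of $f$ if $f(p)$ depends only on the restriction of $p$ to~$K$.
A rule is \textbf{finite} if it has a finite carrier, and \textbf{infinite} otherwise.
A function $A^V\to B$ with $V$ finite is regarded as a finite rule by naming its variables as players.

\subsection{The computability notion}

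A rule $f$ is \textbf{computable} if some partial recursive function returns $f(p)$ whenever it is given
the code number of a Turing program for a profile~$p$.
A program for that function is a \textbf{program for~$f$}.
For games, this is the $\delta$-computability of \citet{km11}.
Finite rules are clearly computable.

\subsection{Universal axioms}\label{axioms}

\begin{definition}
A \textbf{universal axiom} of arity $k$ is a pair $(R,Q)$, where $\emptyset\ne R\subseteq A^k$ and $Q\subseteq B^k$.
A rule $f$ \textbf{satisfies} it if for all profiles $p_1,\ldots,p_k$,
\[
(p_1(i),\ldots,p_k(i))\in R \text{ for all } i\in N \quad\Longrightarrow\quad (f(p_1),\ldots,f(p_k))\in Q.
\]
Profiles for which the implication fails are \textbf{witnesses} of a violation.
We write $g\preceq f$ if $g$ satisfies every universal axiom that $f$ satisfies.
Rules $f$ and $g$ are \textbf{equivalent} if $g\preceq f\preceq g$.
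\end{definition}

Monotonicity is the axiom $R=Q=\{00,01,11\}$.
Properness and strongness have $R=\{01,10\}$, with $Q=R\cup\{00\}$ and $Q=R\cup\{11\}$, respectively.
The axiom
\[
\Gamma_j:\qquad R=Q=\{0,1\}^j\setminus\{11\cdots1\}
\]
says that any $j$ winning coalitions have a common member.\footnote{%
For an example with more ballots, let $A$ be a set of preferences over~$B$.
Coalitional strategy-proofness consists of one axiom for each pair of outcomes $b\ne b'$:
$R$ is the set of $(a,a')$ such that $a=a'$ or $a$ ranks $b'$ strictly above~$b$, and $Q=B^2\setminus\{(b,b')\}$.}
Nonweakness is not a universal axiom, and we treat it separately.

\section{Overview of the Results}\label{overview}

We begin by describing the rules on the list.
Fix a recursive sequence $(l_0,r_0),(l_1,r_1),\ldots$ of disjoint pairs of distinct players such that
in every binary profile the two members of some pair vote alike.
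(Lemma~\ref{committees} provides one. By Lemma~\ref{lists}, the choice does not matter.)
Call $l_0$ and $r_0$ the \textbf{leaders}.
We say that $l_s$ \textbf{departs} if she votes differently from~$l_0$,
and that $r_s$ \textbf{departs} if she votes differently from~$r_0$.

\begin{definition}\label{ftheta}
Let $\theta=(c,\lambda,\rho,\beta)$ consist of four functions from $\{0,1\}$ to~$B$.
The binary rule $f_\theta$ is defined as follows, where $u$ is the vote of~$l_0$.
If the leaders agree, the outcome is $c(u)$.
Otherwise, find the first pair $(l_s,r_s)$ in which someone departs.\footnote{%
There is one, since a pair whose members vote alike then contains a departing player.}
The outcome is $\lambda(u)$ if only $l_s$ departs, $\rho(u)$ if only $r_s$ departs, and $\beta(u)$ if both depart.
\end{definition}

A \textbf{basic rule} is a rule of one of the following two kinds, where $\mu\ne\nu$:
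\[
\mathrm{I}(c,\mu,\nu)=f_{(c,\mu,\nu,\mu)},\qquad \mathrm{II}(c,\mu,\nu)=f_{(c,\mu,\mu,\nu)}.
\]
In kind~I, what matters is whether the first departing player in the order $l_1,r_1,l_2,r_2,\ldots$ is an $l$ or an~$r$.
In kind~II, what matters is whether one or two players depart in the first pair that has a departure.
Write $\mu^*(u)=\mu(1-u)$.
The \textbf{mirror image} of $\mathrm{I}(c,\mu,\nu)$ is $\mathrm{I}(c,\nu^*,\mu^*)$,
and that of $\mathrm{II}(c,\mu,\nu)$ is $\mathrm{II}(c,\mu^*,\nu^*)$.

\begin{theorem}\label{main}
Consider binary rules with $q$ outcomes.
\textup{(i)}~Every basic rule is infinite and computable.
\textup{(ii)}~For every infinite computable rule $f$, there is a basic rule $g$ with $g\preceq f$.
\textup{(iii)}~Basic rules $g$ and $g'$ satisfy $g\preceq g'$ if and only if they are equal or are mirror images.

Consequently, up to equivalence, exactly $q^6-q^3$ infinite computable binary rules are minimal with respect to~$\preceq$.
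\end{theorem}

For games, the number is $64-8=56$.
Table~\ref{thegames} lists them.

\begin{table}
\caption{The Fifty-Six Minimal Infinite Computable Games}\label{thegames}
\begin{center}
\begin{tabular}{lcclc} \hline\hline
\multicolumn{2}{c}{Kind I} & & \multicolumn{2}{c}{Kind II} \\
\cline{1-2}\cline{4-5}
$(\mu,\nu)$ & Mirror image & & $(\mu,\nu)$ & Mirror image \\ \hline
$(0,1)$ & $(1,0)$ & & $(0,1)$ & itself \\
$(0,u)^\dagger$ & $(\bar u,0)$ & & $(1,0)$ & itself \\
$(0,\bar u)$ & $(u,0)$ & & $(0,u)$ & $(0,\bar u)$ \\
$(1,u)^\dagger$ & $(\bar u,1)$ & & $(1,u)$ & $(1,\bar u)$ \\
$(1,\bar u)$ & $(u,1)$ & & $(u,0)$ & $(\bar u,0)$ \\
$(u,\bar u)$ & itself & & $(u,1)$ & $(\bar u,1)$ \\
$(\bar u,u)^\dagger$ & itself & & $(u,\bar u)$ & $(\bar u,u)$ \\ \hline \\
\end{tabular}

\parbox{110mm}{\footnotesize
The four functions from $\{0,1\}$ to $\{0,1\}$ are written $0$, $1$, $u$, and $\bar u=1-u$.
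Each of the fourteen entries $(\mu,\nu)$ is combined with each of the four choices of~$c$.
The monotonic games are the three marked~$\dagger$, with $c=u$.}
\end{center}
\end{table}

\begin{cor}\label{test}
Let $\Phi$ be any set of universal axioms for simple games.
\textup{(i)}~Some infinite computable game satisfies $\Phi$ if and only if some game in Table~\ref{thegames} does.
No shorter list of infinite computable games has this property for all~$\Phi$.
\textup{(ii)}~If $\Phi$ contains monotonicity, only the three games marked~$\dagger$ need to be tried.
\textup{(iii)}~For finite $\Phi$, with each $R$ and $Q$ given by a list of its elements,
the condition in \textup{(i)} is decidable in polynomial time.
\end{cor}

Writing a player's name for her vote, two of the three monotonic games are
\begin{equation}\label{chains}
l_0\wedge(r_0\vee(l_1\wedge(r_1\vee\cdots)))\qquad\text{and}\qquad
l_0\vee(r_0\wedge(l_1\vee(r_1\wedge\cdots))).
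\end{equation}
In the third, the leaders decide if they agree, and otherwise the vote of the first departing player decides.
These games are of types 4, 5, and~1, respectively, in the numbering of \citet{km11}.

The next theorem allows any finite number of ballots.
It also allows us to require that some axioms be violated.

\begin{theorem}\label{general}
Let $A$ and $B$ be finite.
\textup{(i)}~There is a finite list of infinite computable rules, obtainable effectively from $A$ and $B$,
such that every infinite computable rule $f$ has $g\preceq f$ for some $g$ on the list.
\textup{(ii)}~Given $A$, $B$, and two finite lists of universal axioms, it is decidable whether some infinite computable rule
satisfies every axiom on the first list and violates every axiom on the second.
\end{theorem}

A \textbf{type} for a list of axioms specifies, for each axiom, whether it is satisfied or violated.
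Table~1 of \citet{km11} is one output of the following algorithm.

\begin{theorem}\label{table}
There is an algorithm that, given finitely many universal axioms for simple games
and a type for these axioms together with nonweakness, decides whether the type contains
\textup{(a)}~a finite game, \textup{(b)}~an infinite computable game, and \textup{(c)}~a noncomputable game.
\end{theorem}

When the axioms force a computable rule to be finite, one may ask whether we can find out who the relevant players are.
For $\mu\ne\gamma$, the \textbf{needle family} $(c,\mu,\gamma)$ consists of the following finite binary rules
$\hat h_1,\hat h_2,\ldots$.
The rule $\hat h_n$ looks only at the pairs $0,\ldots,n$.
Its outcome is $c(u)$ if the leaders agree.
Otherwise it is $\mu(u)$ if someone in these pairs departs, and $\gamma(u)$ if no one does.
A family satisfies an axiom if all its members do.

\begin{theorem}\label{carriers}
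Let $\Phi$ be a set of universal axioms for binary rules that no basic rule satisfies,
so that every computable rule satisfying $\Phi$ is finite.
There is an algorithm that finds a finite carrier from any program for a rule satisfying $\Phi$
if and only if no needle family satisfies~$\Phi$.
For simple games, such an algorithm exists whenever $\Phi$ contains monotonicity.
\end{theorem}

Both cases occur.
From a program for a game whose winning coalitions form a filter, one can compute a finite carrier.
Consider instead the axiom that $U$ wins whenever $S$ and $T$ win and $S\cap T\subseteq U\subseteq S\cup T$.
It forces computable games to be finite, but their carriers cannot be computed.\footnote{%
If the game has a winning coalition, it has a determining string $\sigma$ with outcome~1 (Lemma~\ref{continuity}).
Suppose $T$ wins and $U$ agrees with $T$ below $|\sigma|$.
Let $S$ follow $\sigma$ and then~$U$. The axiom implies that $U$ wins, so the game is finite.
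The needle family $(0,0,u)$ satisfies the axiom.}

We end this section with an application.
Let $\emptyset\ne X\subseteq\{0,1\}^k$ be the set of feasible evaluations of $k$ issues \citep[e.g.,][]{dokow-h10}.
An (independent and unanimous) \textbf{aggregator} for $X$ consists of one game for each issue,
in which $N$ wins and $\emptyset$ loses,
such that the social evaluation is in $X$ whenever every player's evaluation is.
We regard it as a binary rule with $B=\{0,1\}^k$.

\begin{cor}\label{judgment}
$X$ has an infinite computable aggregator if and only if it has a three-player aggregator $(h_1,\ldots,h_k)$
such that $h_j(u,u,z)=u$ for all $j$, $u$, $z$, and some $h_j$ depends on the third player.
\end{cor}

\section{Preliminary Results}\label{prelim}

This section collects the tools: merging of players, determining strings, and a sequence of committees.

\medskip

\noindent\textbf{Notation}.
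For a finite set $V$ of variables and a recursive map $\pi\colon N\to V$,
the \textbf{minor} $f^\pi\colon A^V\to B$ is given by $f^\pi(a)=f(a\circ\pi)$.
It is the rule obtained by merging the players assigned to the same variable.
$\M(f)$ denotes the set of minors of $f$, up to the names of the variables.
A minor of a minor is a minor.
For a sequence $\chi$, we write $\chi[n]$ for its initial segment of length~$n$.
A string of ballots is \textbf{determining} if all profiles extending it have the same outcome,
which we call the outcome of the string.
Intervals $[n,n')$ are intervals of integers.\enspace$\|$

\medskip

The first lemma is essentially due to \citet{pippenger02}.

\begin{lemma}\label{galois}
\textup{(i)}~A rule satisfies a universal axiom if and only if all its minors do.
\textup{(ii)}~$g\preceq f$ if and only if $\M(g)\subseteq\M(f)$.
\end{lemma}

\begin{proof}
(i)~Witnesses for $f^\pi$, composed with $\pi$, are witnesses for~$f$.
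Conversely, let $p_1,\ldots,p_k$ witness a violation of $(R,Q)$ by~$f$.
Then $\pi(i)=(p_1(i),\ldots,p_k(i))$ maps $N$ to $R$, and $f^\pi$ violates $(R,Q)$.

(ii)~The ``if'' direction follows from~(i).
For the converse, take $h\colon A^V\to B$ and list $A^V$ as $a^1,\ldots,a^k$.
Let $R=\{(a^1(v),\ldots,a^k(v)):v\in V\}$ and $Q=B^k\setminus\{(h(a^1),\ldots,h(a^k))\}$.
A rule violates $(R,Q)$ if and only if $h$ is one of its minors.
\end{proof}

We include the standard proof of the next lemma because we need its effective form.

\begin{lemma}\label{continuity}
If $f$ is computable, every profile $p$ has a determining initial segment.
One can be found effectively from programs for $f$ and~$p$.
\end{lemma}

\begin{proof}
Let $\delta$ be the partial recursive function computing~$f$.
By the recursion theorem, we can effectively find a program $e$ that behaves as follows.
On input $i$, it returns $p(i)$ if $\delta(e)$ has not halted within $i$ steps.
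Suppose $\delta(e)$ halts in exactly $n\le i$ steps.
If $\delta(e)\ne f(p)$, it again returns $p(i)$.
Otherwise it searches for the first eventually constant profile $p'$ extending $p[n]$ with $f(p')\ne f(p)$,
and returns $p'(i)$.

If $\delta(e)$ were undefined or different from $f(p)$, then $e$ would be a program for $p$, a contradiction.
If the search succeeded, $e$ would be a program for $p'$, again a contradiction.
So all eventually constant extensions of $p[n]$ have the outcome $f(p)$.
Now let $p''$ be any profile extending $p[n]$.
The same argument for $p''$ gives an eventually constant extension of $p[n]$ with the outcome $f(p'')$.
Hence $f(p'')=f(p)$.
\end{proof}

\begin{lemma}\label{critical}
Let $f$ be computable.
\textup{(i)}~If $f$ is infinite, there is a \textbf{critical sequence}:
a sequence $\chi\in A^N$ with no determining initial segment.
\textup{(ii)}~Given $n$ and a recursive map $\kappa$ from $N$ to a finite set,
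one can compute $n'>n$ with the following property.
A string of length at least $n'$ is determining if, on $[n,n')$, the ballot of $i$ depends only on $\kappa(i)$.
In particular, taking $\kappa$ constant, we can arrange that such a string is determining if it is constant on $[n,n')$.
\end{lemma}

\begin{proof}
(i)~If all strings of length $n$ are determining, then $[0,n)$ is a carrier.
So the nondetermining strings form an infinite tree, and K\"onig's lemma applies.
(ii)~There are only finitely many profiles in which the ballot of $i\ge n$ depends only on $\kappa(i)$.
Apply Lemma~\ref{continuity} to each, and take $n'>n$ at least as large as all the resulting lengths.
\end{proof}

\begin{lemma}\label{committees}
For each $m\ge1$, there is a recursive sequence $K_0,K_1,\ldots$ of disjoint $m$-element sets of players
such that every profile is constant on some~$K_s$.
\end{lemma}

\begin{proof}
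Divide $N$ into consecutive intervals $J_0,J_1,\ldots$ of size $|A|(m-1)+1$, and run all programs in parallel.
When program $e$ is found to return a ballot for every member of $J_e$,
list next an $m$-element subset of $J_e$ on which these ballots coincide.
\end{proof}

\section{Binary Rules}\label{binary}

In this section $A=\{0,1\}$.
We prove Theorems~\ref{main} and~\ref{carriers} and the two corollaries.

\subsection{The rules $f_\theta$ and their minors}

Each $f_\theta$ is computable by its definition.
Call $\theta$, or the triple $(\lambda,\rho,\beta)$, \textbf{trivial} if $\lambda=\rho=\beta$.
Suppose $\theta$ is nontrivial.
Then for each $s\ge1$ there are two profiles that differ only on the pair $(l_s,r_s)$,
have their first departure there, and have different outcomes.
So every carrier meets all these pairs.
This proves Theorem~\ref{main}~(i).

\medskip

\noindent\textbf{Notation}.
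A \textbf{list} $L$ is a finite sequence of ordered pairs of variables, not necessarily distinct,
whose last pair repeats one variable.
$\theta[L]$ is the function obtained by applying Definition~\ref{ftheta} to the pairs of $L$, the first pair being the leaders.
For distinct variables $x_0,y_0,\ldots,x_n,y_n$, let
\[
h^\theta_n=\theta[(x_0,y_0),\ldots,(x_n,y_n),(x_0,x_0)].
\]
Identifying $(x_s,y_s)$ with $(x_0,y_0)$ for one $s\ge1$ turns $h^\theta_{n+1}$ into $h^\theta_n$.
Let $\theta^*=(c,\rho^*,\lambda^*,\beta^*)$.\enspace$\|$

\begin{lemma}\label{lists}
\textup{(i)}~$\M(f_\theta)$ consists of the functions $\theta[L]$, each of which is a minor of some $h_n^\theta$.
\textup{(ii)}~$f_\theta$ and $f_{\theta^*}$ are equivalent.
\textup{(iii)}~$f_{(c,\lambda,\rho,\lambda)}\preceq f_\theta$ and $f_{(c,\lambda,\rho,\rho)}\preceq f_\theta$.
\end{lemma}

\begin{proof}
(i)~Given $\pi$, the finitely many profiles $a\circ\pi$ are all decided by the pairs up to some~$n$.
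So $f_\theta^\pi=\theta[L]$, where $L$ consists of the pairs $(\pi(l_s),\pi(r_s))$ for $s\le n$, followed by a repeated variable.
Conversely, given $L$, assign the initial pairs of players according to $L$ and all other players to one variable.
Finally, if $L$ has $n+1$ pairs, substituting them into $h_n^\theta$ gives $\theta[L]$.

(ii)~Reversing every pair of $L$ gives a list $L'$ with $\theta[L]=\theta^*[L']$.

(iii)~Let $(x_0,y_0)$ be the first pair of a list.
Replace each later pair $(x,y)$ by the two pairs $(x,y_0),(x_0,y)$, and append $(x_0,x_0)$.
Applying $\theta$ to the new list is the same as applying $(c,\lambda,\rho,\lambda)$ to the old one.
For $(c,\lambda,\rho,\rho)$, use the order $(x_0,y),(x,y_0)$.
\end{proof}

By (ii) and (iii), mirror images are equivalent.
Also, \emph{every nontrivial $\theta$ has a basic rule $g\preceq f_\theta$}:
use (iii) if $\lambda\ne\rho$, and note that $f_\theta$ is itself of kind~II if $\lambda=\rho$.

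\subsection{Finding a basic rule below a given rule}\label{extraction}

Let $f$ be a computable binary rule.
Let $c(u)$ be the outcome when everyone votes~$u$,
and choose $n_0$ such that both constant strings of length $n_0$ are determining.
Let $\chi$ be a binary sequence, finite or infinite.
Call a player $i$ \textbf{left} if $\chi(i)=0$ and \textbf{right} if $\chi(i)=1$.

\begin{definition}
Let $n_0\le n<n'\le|\chi|$ and $D\subseteq[n,n')$.
For $u\in\{0,1\}$, start from the string of length $n'$ in which left players vote $u$ and right players vote $1-u$.
Form three strings from it by reversing the votes of the left members of~$D$, of the right members of~$D$,
and of all members of~$D$.
If all six strings are determining, $([n,n'),D)$ is a \textbf{stage}.
The outcomes $\lambda(u)$, $\rho(u)$, $\beta(u)$ of the three strings form its \textbf{triple}.
\end{definition}

We will use one way of making stages.
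Let $m<m'<m''$ be such that a string of length $m''$ is determining whenever it is constant on $[m,m')$ or on $[m',m'')$.
Then, for $n_0\le n\le m$ and $m''\le|\chi|$,
\begin{equation}\label{guard}
\parbox{0.85\textwidth}{$([n,m''),D)$ is a stage if $D\cap[m,m'')$ consists of the left players of $[m,m')$
and the right players of $[m',m'')$.}
\end{equation}
Indeed, reversing the left members of $D$ makes the string constant on $[m,m')$,
and reversing the right members makes it constant on $[m',m'')$.

\begin{lemma}\label{stack}
If $n+1$ stages with disjoint intervals have the same triple $(\lambda,\rho,\beta)$,
then $h_n^\theta\in\M(f)$ for $\theta=(c,\lambda,\rho,\beta)$.
\end{lemma}

\begin{proof}
Let $D_1,\ldots,D_{n+1}$ be their sets, in increasing order.
For $s\le n$, assign the left members of $D_s$ to $x_s$ and the right members to~$y_s$.
Assign the right members of $D_{n+1}$ to~$x_0$.
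Assign every other player below the end of the last stage to $x_0$ if left and to $y_0$ if right.
Assign all later players to~$x_0$.

If $x_0=y_0=u$, the first $n_0$ players vote $u$, so the outcome is $c(u)$.
Suppose $x_0=u\ne y_0$.
If the first departure is in $(x_s,y_s)$, the profile extends the corresponding string of stage~$s$,
so the outcome is $\lambda(u)$, $\rho(u)$, or $\beta(u)$, as required.
If there is no departure, the profile extends the string of stage $n+1$ whose outcome is $\rho(u)$.
\end{proof}

\begin{lemma}\label{active}
If $\chi$ is critical, there are stages with nontrivial triples whose intervals begin arbitrarily late.
\end{lemma}

\begin{proof}
We first show that for each $n\ge n_0$ and $b\in B$, some stage beginning at $n$ has $\beta(0)\ne b$.
Since $\chi[n]$ is not determining, some profile extending it has an outcome other than~$b$.
That profile has a determining initial segment $\sigma$ of length $m\ge n$.
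Choose $m'$ and $m''$ by two applications of Lemma~\ref{critical}~(ii).
Let $D$ be as in~(\ref{guard}) on $[m,m'')$, and let it consist below $m$ of the players at which $\sigma$ and $\chi$ differ.
The string defining $\beta(0)$ extends $\sigma$, so $\beta(0)\ne b$.

Now take any stage $([n,n'),D)$.
If its triple is nontrivial, we are done. So suppose it is $(\mu,\mu,\mu)$.
Take a stage $([n',n''),D')$ with $\beta(0)\ne\mu(0)$.
We may again suppose that its triple is $(\nu,\nu,\nu)$, and then $\nu\ne\mu$.
Let $D''$ consist of the left members of $D$ and the right members of~$D'$.
If the left members of $D''$ are reversed, we get an extension of a string of the first stage.
If only the right members are reversed, we get a string of the second stage.
So $([n,n''),D'')$ is a stage with the triple $(\mu,\nu,\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}~\textup{(ii)}]
Take a critical sequence.
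Lemma~\ref{active} gives infinitely many stages with disjoint intervals and nontrivial triples.
Infinitely many of them share a triple.
By Lemma~\ref{stack}, there is a nontrivial $\theta$ such that $h_n^\theta\in\M(f)$ for all~$n$.
By Lemmas~\ref{galois} and~\ref{lists}, $f_\theta\preceq f$.
There is a basic rule $g\preceq f_\theta$.
\end{proof}

\subsection{No basic rule can be omitted}

\begin{proof}[Proof of Theorem~\ref{main}~\textup{(iii)}]
We have seen the ``if'' direction.
Suppose $f_\theta\preceq f_{\theta'}$, both rules being basic, and write $\theta=(c,\lambda,\rho,\beta)$.
The constant profiles show that $\theta'$ has the same~$c$.

By Lemma~\ref{lists}, $h_6^\theta=\theta'[L']$ for some list~$L'$.
Identify two of the pairs $(x_1,y_1),\ldots,(x_6,y_6)$ with $(x_0,y_0)$,
choosing them so that the first pair of $L'$ afterwards involves only $x_0$ and~$y_0$.
After renaming, we have a representation of $h:=h_4^\theta$.
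Its first pair does not repeat a variable, since $h$ is not a function of one variable.
Reversing all pairs if necessary, we obtain
\[
h=\theta''[L],\qquad \theta''=(c,\lambda'',\rho'',\beta'')\in\{\theta',\theta'^*\},
\]
where $L$ begins with $(x_0,y_0)$.

For a set $E$ of variables other than $x_0$ and $y_0$, consider the input in which
every $x_s$ is $u$ and every $y_s$ is $1-u$, except that the variables in $E$ are reversed.
Let $H(E)$ be the function sending $u$ to the value of $h$ at this input.
The positions of $L$ at which a departure occurs do not depend on~$u$.
Hence $H(E)\in\{\lambda'',\rho'',\beta''\}$.
Since $H(\{x_4\})=\lambda$, $H(\{y_4\})=\rho$, and $H(\{x_4,y_4\})=\beta$, we have
\begin{equation}\label{values}
\{\lambda,\rho,\beta\}\subseteq\{\lambda'',\rho'',\beta''\}.
\end{equation}

We claim that $\lambda''=\lambda$.
Since $\theta$ is nontrivial, there is a nonempty $E\subseteq\{x_4,y_4\}$ with $H(E)\ne\lambda$.
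Let $P$ be the first pair of $L$ with a departure at the input for~$E$.
Choose $s\in\{1,2,3\}$ such that $x_s$ does not occur in~$P$.
By the definition of $h$, we have $H(E\cup\{x_s\})=\lambda\ne H(E)$.
Reversing $x_s$ does not affect $P$, so $x_s$ must occur in an earlier pair of~$L$.
The earlier pairs had no departure, and $x_s$ had the value~$u$. So $x_s$ occurs in them only on the left.
After $x_s$ is reversed, the first pair with a departure therefore has one only on the left.
Thus $H(E\cup\{x_s\})=\lambda''$, which proves the claim.
The same argument with $y_s$ gives $\rho''=\rho$.

If $\lambda\ne\rho$, both rules are of kind~I, and such a rule is determined by $c$, $\lambda$, and~$\rho$.
If $\lambda=\rho$, both are of kind~II, and (\ref{values}) gives $\beta''=\beta$.
In either case they are equal or are mirror images.

It remains to count.
There are $q^2(q^2-1)$ pairs $(\mu,\nu)$ with $\mu\ne\nu$.
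For each kind, $q^2-q$ of them are their own mirror images:
those with $\nu=\mu^*$ for kind~I, and those with $\mu$ and $\nu$ constant for kind~II.
So each kind has $(q^4-q)/2$ classes for each of the $q^2$ choices of~$c$.
The total is $q^6-q^3$.
By (ii) and (iii), these are exactly the minimal classes.
\end{proof}

\subsection{Testing axioms}

\begin{proof}[Proof of Corollary~\ref{test}]
(i)~The equivalence is immediate from Theorem~\ref{main}.
Let $g$ be in the table, and let $\Phi$ be the set of all universal axioms that $g$ satisfies.
By minimality, every infinite computable game satisfying $\Phi$ is equivalent to~$g$.
So any adequate list contains a game equivalent to~$g$.

(ii)~Suppose $f_\theta$ is basic and monotonic.
It is not constant, so $c=u$.
Compare a departure in pair~1 with a profile that has no departure there and has its first departure in pair~2.
For $u=0$, a departure of $l_1$ raises her vote and a departure of $r_1$ lowers hers. For $u=1$, it is the opposite.
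Hence
\[
\lambda(0)\ge\beta(0)\ge\rho(0),\qquad \lambda(1)\le\beta(1)\le\rho(1).
\]
This excludes kind~II and leaves, of kind~I, the three games marked~$\dagger$ and their mirror images.
The two games in~(\ref{chains}) are clearly monotonic.
The third agrees with one of them whenever the leaders disagree, and it follows the leaders otherwise, so it is monotonic too.

(iii)~It suffices to test one $f_\theta$ against one axiom $(R,Q)$ of arity~$k$.
Consider lists whose variables are elements of~$R$.
Applying $\theta$ to such a list in each of the $k$ coordinates gives a tuple in~$B^k$.
By Lemmas~\ref{galois} and~\ref{lists}, the axiom holds if and only if all these tuples are in~$Q$.

Fix the first pair $(a,a')\in R^2$.
Inserting a pair $(d,d')$ right after it changes the tuple as follows.
Coordinate $j$ is unchanged if $a_j=a'_j$ or $(d_j,d'_j)=(a_j,a'_j)$.
Otherwise it is reset to a value determined by $a_j$, $d_j$, and $d'_j$.
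So the tuples for this first pair are generated from the $|R|$ tuples of the lists $(a,a'),(d,d)$ by $|R|^2$ explicit maps.
Generate them, stopping as soon as one is outside~$Q$.
At most $|Q|+1$ distinct tuples appear.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{judgment}]
Being an aggregator is a conjunction of universal axioms.
(For feasibility, take $R=X$ and $Q=\{(b^1,\ldots,b^k):(b^1_1,\ldots,b^k_k)\in X\}$.)
So if there is an infinite computable aggregator, some basic rule $f_\theta$ is an aggregator, and so are its minors.
Take $\theta[(x,y),(z,z)]$ for kind~I and $\theta[(x,y),(y,z),(x,x)]$ for kind~II.
If $x=y=u$, the outcome is $u$ on every issue.
If $x=u\ne y$, the two values of $z$ give $\mu(u)$ and $\nu(u)$, which differ for some~$u$.

Conversely, given $(h_1,\ldots,h_k)$, decide issue $j$ by $h_j(l_0,r_0,h_j(l_1,r_1,\ldots))$.
The evaluation stops at the first pair that votes alike, so the rule is computable.
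On any $k$ given coalitions it agrees with a finite composition of the given aggregator, so it is an aggregator.
For some $j$ and $u$, the map $z\mapsto h_j(u,1-u,z)$ is a bijection.
If the pairs before $s$ vote $(u,1-u)$, the votes $00$ and $11$ of pair $s$ then give different outcomes.
So the rule is infinite.
\end{proof}

\subsection{Computing a carrier}

\begin{proof}[Proof of Theorem~\ref{carriers}]
($\Longrightarrow$).
Suppose the needle family $(c,\mu,\gamma)$ satisfies~$\Phi$.
For each program $e$, define a rule $f_e$ as follows.
If the leaders agree, return $c(u)$.
Otherwise examine the pairs $s=1,2,\ldots$ in turn.
If pair $s$ has a departure, return $\mu(u)$.
If it has none and $e$ halts (on input 0) within $s$ steps, return $\gamma(u)$.
The procedure ends on every profile, and a program for $f_e$ is obtained effectively from~$e$.

If $e$ never halts, $f_e$ is the minor of $\hat h_1$ obtained by identifying $l_1$ with~$r_0$.
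Otherwise $f_e=\hat h_s$, where $s\ge1$ is least such that $e$ halts within $s$ steps;
every carrier then contains $l_1,\ldots,l_s$.
In both cases $f_e$ satisfies~$\Phi$.
Given a finite carrier $K$ of $f_e$, we could decide whether $e$ halts by running it for $|K|$ steps.
So no algorithm finds such a carrier.

($\Longleftarrow$).
No $f_\theta$ with $\theta$ nontrivial satisfies $\Phi$, since there is a basic rule below it.
There are finitely many such $\theta$ and finitely many needle families,
and $h^\theta_n$ and $\hat h_n$ are minors of $h^\theta_{n+1}$ and $\hat h_{n+1}$.
So we can fix one $n\ge1$ such that all these $h_n^\theta$ and $\hat h_n$ violate~$\Phi$.
Let $d=nq^6+1$, where $q=|B|$.

Given a program for a rule $f$ satisfying $\Phi$, use Lemma~\ref{critical}~(ii) to compute $n_0<n_1<\cdots<n_{2d}$
such that $n_0$ is as in Section~\ref{extraction}
and every string of length $n_{t+1}$ that is constant on $[n_t,n_{t+1})$ is determining.
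We claim that $[0,n_{2d})$ is a carrier.

Otherwise some string $\chi$ of length $n_{2d}$ is not determining.
By~(\ref{guard}), each of the $d$ intervals $[n_{2t},n_{2t+2})$ carries a stage for~$\chi$.
Some $n+1$ of these stages share a triple.
If it is nontrivial, Lemma~\ref{stack} gives a minor of $f$ violating $\Phi$, a contradiction.
So let it be $(\mu,\mu,\mu)$.
Choose a profile $p$ extending $\chi$ with $f(p)\ne\mu(0)$.
Assign the members of the first $n$ of these stages to $x_s$ and $y_s$ as in Lemma~\ref{stack}.
Assign every other player $i$ to $x_0$ if $p(i)=0$ and to $y_0$ if $p(i)=1$.
The resulting minor is the member $\hat h_n$ of the needle family $(c,\mu,\gamma)$,
where $\gamma(0)=f(p)$ and $\gamma(1)=f(1-p)$.
This is again a contradiction.

Finally, no needle game is monotonic.
Take $u$ with $\gamma(u)\ne\mu(u)$ and a profile in which the leaders vote $(u,1-u)$ and no one departs.
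Reversing the vote of $l_1$ and reversing that of $r_1$ are changes in opposite directions, and each alters the outcome.
\end{proof}

\section{Rules with Finitely Many Ballots}\label{manyballots}

We now let $A$ be any finite set and prove Theorem~\ref{general}.

\subsection{Committee rules}

Let $C$ be a nonempty finite set, and call the elements of $M=C\times A^3$ \textbf{seats}.
Take the committees $K_0,K_1,\ldots$ of Lemma~\ref{committees} with $m=|M|$,
and seat the members of each in increasing order.
The ballots of a committee form a \textbf{letter} of the alphabet $\Sigma=A^M$.
A profile $p$ thus gives an infinite word $w(p)$.
A letter is \textbf{settled} if the ballot at a seat depends only on the $C$-component of the seat.
Every $w(p)$ contains a constant letter, which is settled.

\medskip

\noindent\textbf{Notation}.
For a word $w$ containing a settled letter, $\red(w)$ is obtained by deleting everything after the first settled letter
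and then keeping only the first occurrence of each letter.
The set $\Omega$ of these \emph{reduced words} is finite.
Let $\xi$, $\xi'$, $\xi''$ be the projections of $M$ onto its three $A$-components;
they are distinct, unsettled letters.
Fix a constant letter~$o$.\enspace$\|$

\begin{definition}
For $g\colon\Omega\to B$, the \textbf{committee rule} $f_g$ is given by $f_g(p)=g(\red(w(p)))$.
It is \textbf{live} if $g(\xi\xi'o)\ne g(\xi\xi''o)$.
\end{definition}

\begin{lemma}\label{live}
Live committee rules are infinite and computable.
It is decidable whether a given committee rule satisfies a given universal axiom.
\end{lemma}

\begin{proof}
Computability is clear.
For $s\ge1$, take two profiles that differ only on $K_s$ and whose words begin with $\xi^s\xi'o$ and $\xi^s\xi''o$.
Their outcomes differ, so every carrier meets~$K_s$.

The rule satisfies $(R,Q)$ if and only if the following holds for every finite word $W$ over the alphabet $R^M$
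whose $k$ coordinate words all contain a settled letter: the $k$ values of $g\circ\red$ form a tuple in~$Q$.
Deleting a repeated letter from $W$ changes none of the $k$ reduced words.
So only the finitely many words $W$ without repetition need to be checked.
\end{proof}

\subsection{Finding a committee rule below a given rule}

Write $[d]=\{0,\ldots,d-1\}$.
A surjection $\tau\colon[d]\to[m]$ is \textbf{rigid} if $\min\tau^{-1}(0)<\cdots<\min\tau^{-1}(m-1)$.
Compositions of rigid surjections are rigid.

\begin{prop}[\citealp{gr71}]\label{ramsey}
For all $1\le m\le d$ and every finite set of colors, there is $D$ with the following property.
For every coloring of the rigid surjections $[D]\to[m]$, there is a rigid surjection $\alpha\colon[D]\to[d]$
such that the maps $\tau\circ\alpha$, with $\tau\colon[d]\to[m]$ rigid, all have the same color.
\end{prop}

By applying the proposition repeatedly, we can find one $D$ and one $\alpha$
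that work simultaneously for colorings given for several values of $m\le d$.

\begin{prop}\label{basis}
Let $f$ be an infinite computable rule and $\kappa\colon N\to C$ a recursive map.
Then there is a live committee rule $f_g$, with seats $C\times A^3$, such that $f_g\preceq f$ and $f^\kappa\in\M(f_g)$.
\end{prop}

\begin{proof}
\emph{Step}~1: \emph{Seating the players of $f$}.
Let $\chi$ be a critical sequence.
By Lemmas~\ref{continuity} and~\ref{critical}, we can choose $0=n_0<n_1<\cdots$
such that for each interval $I_t=[n_t,n_{t+1})$,
\begin{enumerate}
\item[(a)] two strings $\sigma'_t$ and $\sigma''_t$ of length $n_{t+1}$ extend $\chi[n_t]$ and are determining, with different outcomes;
\item[(b)] a string of length $n_{t+1}$ is determining if, on $I_t$, the ballot of $i$ depends only on $\kappa(i)$.
\end{enumerate}
For $i\in I_t$, let $\seat(i)=(\kappa(i),\chi(i),\sigma'_t(i),\sigma''_t(i))$.
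A word $v=v_0\cdots v_{D-1}$ over $\Sigma$ defines a string of length $n_D$, in which $i\in I_t$ casts the ballot $v_t(\seat(i))$.
If $v$ contains a settled letter, this string is determining by~(b).
Let $\phi(v)$ be its outcome.
By~(b), $\phi(v)$ does not depend on the letters after the first settled one.

\emph{Step}~2: \emph{Making repeated letters irrelevant}.
Fix $d\ge|\Sigma|$ and take $D$ large.
For each $m\le|\Sigma|$, color a rigid surjection $\tau\colon[D]\to[m]$ by the function $a\mapsto\phi(a\circ\tau)$,
where $a$ ranges over the words of length $m$ that have no repetition and contain a settled letter.
The number of colors does not depend on~$D$.
Let $\alpha\colon[D]\to[d]$ be given by Proposition~\ref{ramsey} for all these colorings.

Let $w\in\Sigma^d$ contain a settled letter, first at position~$j$.
Replace all its later letters by $w_j$, and call the result~$\tilde w$.
By rigidity, $w\circ\alpha$ and $\tilde w\circ\alpha$ agree up to and including position $\min\alpha^{-1}(j)$,
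where they have a settled letter.
So $\phi(w\circ\alpha)=\phi(\tilde w\circ\alpha)$.
Moreover, $\tilde w=\red(w)\circ\tau$ for a rigid surjection~$\tau$.
By the choice of $\alpha$, the value $\phi(\red(w)\circ\tau\circ\alpha)$ does not depend on~$\tau$.
Hence there is $g_d\colon\Omega\to B$ such that
\begin{equation}\label{canonical}
\phi(w\circ\alpha)=g_d(\red(w))\quad\text{for all $w\in\Sigma^d$ containing a settled letter.}
\end{equation}

\emph{Step}~3: \emph{Properties of $g_d$}.
Let $t=\min\alpha^{-1}(1)$.
For $w=\xi\xi'o\cdots o$, the word $w\circ\alpha$ begins with $\xi^t\xi'$, so its string extends~$\sigma'_t$.
For $w=\xi\xi''o\cdots o$, it extends~$\sigma''_t$.
By (a) and~(\ref{canonical}), $f_{g_d}$ is live.

Next, let $a\in A^C$, and let $\bar a$ be the settled letter that gives each seat the ballot assigned by $a$ to its $C$-component.
The string of the word $\bar a\cdots\bar a$ is an initial segment of $a\circ\kappa$.
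So $g_d(\bar a)=f^\kappa(a)$.
Assigning each member of $K_0$ to the $C$-component of her seat, and all other players to a fixed element of~$C$,
we see that $f^\kappa\in\M(f_{g_d})$.

\emph{Step}~4: \emph{Passing to the limit}.
There are finitely many functions $\Omega\to B$, so some $g$ equals $g_d$ for infinitely many~$d$.
We show that $\M(f_g)\subseteq\M(f)$.
Given a recursive $\pi\colon N\to V$, choose such a $d$ so large that, for every $a\in A^V$,
the first $d$ letters of $w(a\circ\pi)$ include a settled one.
Take $D$ and $\alpha$ for this~$d$.
For $i\in I_t$ with $t<D$, let $\pi'(i)$ be the value of $\pi$ at the member of $K_{\alpha(t)}$ who occupies $\seat(i)$.
Let $\pi'$ be constant from $n_D$ on.
If $w$ consists of the first $d$ letters of $w(a\circ\pi)$, then $a\circ\pi'$ extends the string of $w\circ\alpha$.
By~(\ref{canonical}), $f^{\pi'}(a)=g(\red(w))=f_g^\pi(a)$.
\end{proof}

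\begin{proof}[Proof of Theorem~\ref{general}]
(i)~Take the live committee rules with $|C|=1$.

(ii)~Let $C$ be the product of the sets $R$ of the axioms to be violated (a singleton if there are none).
Suppose $f$ is an infinite computable rule of the required type.
Witnesses of its violations define a map $\kappa\colon N\to C$, as in Lemma~\ref{galois},
such that $f^\kappa$ violates all the axioms on the second list.
The rule $f_g$ of Proposition~\ref{basis} then has the required type.
So it suffices to test the finitely many live committee rules with seats $C\times A^3$, using Lemma~\ref{live}.
\end{proof}

\section{Complete Investigations of Simple Games}\label{investigation}

In this section we prove Theorem~\ref{table}.
Fix a type $\mathcal{T}$ for the given universal axioms.
Let $k\ge1$ bound the arities of the axioms to be satisfied,
and let $m$ be the sum of the arities of those to be violated.
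A game of type $\mathcal{T}$ then has a family of at most $m$ coalitions witnessing all its violations.
The minor \emph{generated} by finitely many coalitions is obtained by merging the players who belong to the same ones.
A minor generated by a family that includes the witnesses is again of type~$\mathcal{T}$.

\subsection{Nonweakness}

\emph{A computable game is weak if and only if it satisfies $\Gamma_j$ for all~$j$.}
The ``only if'' direction is clear.
A nonweak computable game has a finite winning coalition $K$ by Lemma~\ref{continuity},
and each member of $K$ is omitted by some winning coalition. So it violates $\Gamma_{|K|+1}$.\footnote{%
This is the finiteness of the Nakamura number, shown by \citet[Corollary~16]{km08jme}.}
To get an algorithm, we need a bound on~$j$.

\begin{lemma}\label{nakamura}
Let $J=2m+k+4$.
If there is a nonweak finite game of type $\mathcal{T}$, there is one that violates~$\Gamma_J$.
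The same holds for infinite computable games.
\end{lemma}

\begin{proof}
Let $\omega$ be a nonweak computable game of type $\mathcal{T}$, and suppose it satisfies~$\Gamma_J$.
Let $W_1,\ldots,W_t$ be a smallest family of winning coalitions with empty intersection, so that $t>J$.
Form a family $\mathcal{F}$ of at most $J-1$ winning coalitions, consisting of
\begin{itemize}
\item $W_1,\ldots,W_{k+1}$;
\item a finite winning coalition $K$ and, if $\omega$ is infinite,
a winning coalition that agrees on $K$ with a critical sequence~$\chi$;
\item for each witness $T$, the coalition $V_1$ and (if $n\ge2$) the coalition $V_2$,
where $V_1,\ldots,V_n$ is a smallest nonempty family of winning coalitions whose intersection is included in~$T$.
\end{itemize}
Let $Z=\bigcap\mathcal{F}$, a finite set.
Define a game $\omega'$ on the players in $N\setminus Z$ (renumbered) by
\[
S\in\omega'\iff S\cup Z\in\omega.
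\]
It is computable, and it is finite if $\omega$ is.
If $\omega$ is infinite, then $\chi$ equals 1 on~$Z$,
so the restriction of $\chi$ is critical for $\omega'$ and $\omega'$ is infinite.
The coalitions $W\setminus Z$ for $W\in\mathcal{F}$ show that $\omega'$ violates~$\Gamma_J$.
We check that $\omega'$ is of type~$\mathcal{T}$.

\emph{The violated axioms}.
It suffices to show that each witness $T$ has the same outcome in $\omega$ as $T\cup Z$,
since the sets $T\setminus Z$ are then witnesses for~$\omega'$.
If $n=1$, then $Z\subseteq V_1\subseteq T$.
If $n\ge2$, then $T$ loses.
If $T\cup Z$ were winning, then $T\cup Z,V_3,\ldots,V_n$ would be a smaller family whose intersection is included in~$T$.
So $T\cup Z$ loses too.

\emph{The satisfied axioms}.
We make two observations.
First, every winning coalition of $\omega$ meets $Z$, by~$\Gamma_J$.
Second, any $k$ winning coalitions of $\omega'$ have a common member.
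Otherwise their unions with $Z$ would be $k$ members of $\omega$ with intersection $Z\subseteq W_1\cap\cdots\cap W_{k+1}$.
They could then replace $W_1,\ldots,W_{k+1}$, contradicting the minimality of~$t$.

Let $(R,Q)$ be an axiom to be satisfied,
and let $S_1,\ldots,S_{k'}\subseteq N\setminus Z$, where $k'\le k$, be related player by player according to~$R$.
By the second observation, some player $i\notin Z$ belongs to all those $S_j$ that win in~$\omega'$.
Let the members of $Z$ imitate~$i$: put $S_j^+=S_j\cup Z$ if $i\in S_j$, and $S_j^+=S_j$ otherwise.
These coalitions are still related according to~$R$.
If $i\in S_j$, then $S_j^+\in\omega$ if and only if $S_j\in\omega'$.
If $i\notin S_j$, then $S_j\notin\omega'$ by the choice of $i$, and $S_j^+\notin\omega$ by the first observation.
So the outcomes of the $S_j$ in $\omega'$ are those of the $S_j^+$ in $\omega$, and they form a tuple in~$Q$.
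\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{table}]
(a)~\emph{Finite games}.
Minors of a weak computable game are weak, since they satisfy every~$\Gamma_j$.
In the nonweak case, Lemma~\ref{nakamura} lets us add $J$ witnesses of a violation of~$\Gamma_J$.
In either case, passing to the minor generated by the witnesses shows that
it suffices to search among the games with at most $2^{m+J}$ players.

(b)~\emph{Infinite computable games}.
In the nonweak case, add $\Gamma_J$ to the axioms to be violated, and apply Lemma~\ref{nakamura} and Theorem~\ref{general}~(ii).

In the weak case, if $f$ is weak and of type $\mathcal{T}$, then so is the game $f_g\preceq f$ in the proof of Theorem~\ref{general}~(ii),
since it satisfies every~$\Gamma_j$.
So we only need to decide whether a given live committee game is weak.
A reduced word with value~1 gives a winning coalition $K$ inside the first $|\Sigma|$ committees,
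and any veto player belongs to~$K$.
A player $i\in K\cap K_s$ is omitted by some winning coalition if and only if
some word containing a settled letter has value~1 and has the ballot~0 at her seat in position~$s$.
After deleting repeated letters beyond position~$s$, such a word has length at most $s+1+|\Sigma|$.
So this can be checked.

(c)~\emph{Noncomputable games}.
Given a game $h$ with $n$ players, divide $N$ into $n$ infinite recursive sets.
Choose an ultrafilter $U_j$ of coalitions containing the $j$th set, and regard it as a game.
Let $f(S)=h(U_1(S),\ldots,U_n(S))$.
Each $U_j$ contains exactly one cell of any finite recursive partition, so every minor of $f$ is a minor of~$h$.
Also, $h$ is a minor of~$f$.
Hence $f$ and $h$ are equivalent.

\emph{There is a noncomputable nonweak game of type $\mathcal{T}$ if and only if
there is a nonconstant game $h$ of type $\mathcal{T}$ with at most $2^{m+2}$ players.}
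Given the former, take the minor generated by the witnesses, a winning coalition, and a losing coalition.
Given the latter, take all $U_j$ nonprincipal.
Then $f$ is nonconstant and is unaffected by finite changes of a coalition.
So it is nonweak, and it is noncomputable by Lemma~\ref{continuity}.

\emph{There is a noncomputable weak game of type $\mathcal{T}$ if and only if
there is a game $h$ of type $\mathcal{T}$ with at most $2^{m+3}$ players
in which some veto player belongs to both a winning and a losing coalition.}
A noncomputable weak game has a veto player $i$ and is not a function of her vote.
Take the minor generated by the witnesses, $\{i\}$, and a winning and a losing coalition containing~$i$.
Conversely, given $h$, use a principal ultrafilter for the veto player and nonprincipal ones for the others.
Then $f$ is weak, and the coalition $N$ has no determining initial segment. So $f$ is noncomputable.

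Both conditions can be checked by a finite search.
\end{proof}

\end{document}
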